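\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem*{remark}{Remark}

\def\R{\mathbb{R}}
\def\NN{\mathcal{N}}
\def\dto{\stackrel{\mathcal{D}}{\longrightarrow}}

\begin{document}
\title[U-Statistic Processes with Arbitrary Kernels]{Two-Sample U-Statistic Processes with Arbitrary Kernels under Long-Range Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dehling, Rooch and Wendler proved a non-central limit theorem for the two-sample U-statistic process of a long-range dependent Gaussian sequence. They required the kernel to have absolutely summable normalized Hermite coefficients and a sufficiently small Hermite rank. We remove both assumptions: a maximal inequality of the exact order yields non-zero functional limits for all non-zero square integrable kernels. For kernels that are merely measurable, we give a necessary and sufficient condition for the reduction principle. For kernels with a moment of order $4/3$, we show that the non-central limit theorem is equivalent to finitely many explicit tail conditions.
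\end{abstract}
\maketitle

\section{Introduction}

The subject of this paper is the two-sample U-statistic process
\begin{equation}
U_n(\lambda)=U_n(\lambda;h)=\sum_{i=1}^{[\lambda n]}\sum_{j=[\lambda n]+1}^{n}h(\xi_i,\xi_j),\qquad 0\le\lambda\le1 .
\end{equation}
Here $h:\R^2\to\R$ is measurable, and $(\xi_i)_{i\ge1}$ is a stationary Gaussian sequence with standard normal marginals and covariances
\begin{equation}\label{eq:cov}
\gamma(k)=E[\xi_1\xi_{1+k}]=k^{-D}L(k),\qquad k\ge1,
\end{equation}
where $0<D<1$ and $L$ is slowly varying and eventually positive. Nothing else is assumed about the sequence. Subordinated data $G(\xi_i)$ are included, since $G$ can be absorbed into the kernel. The supremum of $|U_n|$ is a standard change-point statistic.

Functional limit theorems for $U_n$ are due to Cs\"org\H{o} and Horv\'ath (1988) for independent data and to Dehling, Fried, Garc\'ia and Wendler (2013) for weakly dependent data. Under \eqref{eq:cov}, Horv\'ath and Kokoszka (1997) treated the CUSUM kernel, and Dehling, Rooch and Taqqu (2013) the Wilcoxon kernel. The work closest to ours is Dehling, Rooch and Wendler (2014). Their Theorem 2.1 concerns a square integrable kernel whose Hermite rank $m$ and orthonormal Hermite coefficients $c_{kl}$ satisfy
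\begin{equation}\label{eq:DRW}
mD<1\qquad\text{and}\qquad\sum_{k,l}|c_{kl}|<\infty .
\end{equation}
It states that $h$ may be replaced by its terms of degree $m$, which is called a reduction principle, and that the limit is a sum of products of Hermite processes. They note that the Wilcoxon kernel violates the summability condition, suggest that less may suffice, and handle kernels of bounded variation by a separate method. For one-sample statistics, see Dehling and Taqqu (1989), and L\'evy-Leduc et al.\ (2011), who study indicator kernels of rank one or two.

More is known about partial sums $\sum_i f(\xi_i)$. Sly and Heyde (2008) showed that the Hermite limits of Dobrushin and Major (1979) and Taqqu (1979) can persist when the variance is infinite. Milesis and Zheng (2026) proved an $L^2$ maximal inequality without logarithmic loss. They and Ben Hariz (2026) obtained the functional form of the theorem of Breuer and Major (1983) under a finite variance alone.

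We first show that both parts of \eqref{eq:DRW} can be dropped. The limits that arise for $mD\ge1$ include products of Hermite processes with Brownian motions, and infinite series of products of Brownian motions. We then drop integrability as well, and characterize the measurable kernels that obey a reduction principle. Finally, for $h\in L^{4/3}$ and $mD<1$, we determine exactly when the limit theorem of Dehling, Rooch and Wendler holds. From rank three on, the answer is not decided by the Hoeffding projections of the kernel.

Several ingredients of the proofs have earlier sources. Our maximal inequality has the same outline as that of Milesis and Zheng (2026): a truncation that preserves the Hermite rank, which they attribute to Ben Hariz and Bouzebda, a restriction to separated indices, and a fourth moment bound for adjacent blocks. Truncating a kernel by the size of its rows and columns is familiar from independent data; see Zhang (1999) and Lata{\l}a and Zinn (2000). Our main tool is Lemma~\ref{lem:moment}. It takes the place of the diagram estimates of Taqqu (1977) and Bardet and Surgailis (2013), and it allows the factors of a product to share variables.

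\section{Definitions and Main Results}

\subsection{Hermite expansions and limit processes}
Let $\nu$ be the standard normal distribution and $\NN=\nu\otimes\nu$. Norms $\|\cdot\|_p$ and inner products of functions refer to these measures. Let $e_k=H_k/\sqrt{k!}$ be the orthonormal Hermite polynomials, and write $(f\otimes g)(x,y)=f(x)g(y)$. If $h\in L^p(\NN)$ for some $p>1$, we put $c_{kl}=\langle h,e_k\otimes e_l\rangle$. The \emph{Hermite rank} of $h$ is $m=\min\{k+l:c_{kl}\neq0\}$, and
\[
h_m=\sum_{k+l=m}c_{kl}\,e_k\otimes e_l
\]
is its leading part. We abbreviate
\[
W_n(h)=\sup_{0\le\lambda\le1}|U_n(\lambda;h)|,\quad S_n(f)=\sum_{i=1}^nf(\xi_i),\quad S_n^*(f)=\max_{k\le n}|S_k(f)|,
\]
and $\sigma_k^2=\sigma_k^2(n)=E\,S_n(e_k)^2=\sum_{i,j\le n}\gamma(i-j)^k$. In particular $\sigma_0=n$. By Karamata's theorem,
\begin{equation}\label{eq:beta}
\sigma_k\sim\beta_k\,n\gamma(n)^{k/2},\qquad \beta_k^2=\frac{2}{(1-kD)(2-kD)},\qquad\text{if }kD<1 .
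\end{equation}
In general, $\sigma_k$ is regularly varying with index $1-\min(kD,1)/2$, and $\sigma_k^2\asymp n$ uniformly in $k>1/D$; see Lemma~\ref{lem:sigma}.

\begin{defn}
For $f\in L^2(\nu)$ and $h\in L^2(\NN)$, let
\[
\|f\|_{(n)}^2=\sum_k\langle f,e_k\rangle^2\sigma_k^2,\qquad\|h\|_{(n)}^2=\sum_{k,l}c_{kl}^2\,\sigma_k^2\sigma_l^2 .
\]
\end{defn}

Thus $\|h\|_{(n)}^2$ is the second moment of $\sum_{i,j\le n}h(\xi_i,\xi_j')$, where $(\xi_j')$ is an independent copy of $(\xi_i)$.

\begin{defn}
Let $Z_0(\lambda)=\lambda$. For $0<kD<1$, let $Z_k$ be the Hermite process of order $k$ and self-similarity index $1-kD/2$, with $EZ_k(1)^2=1$, all these processes being driven by the same white noise. For $kD\ge1$, let the $Z_k$ be standard Brownian motions, independent of each other and of the Hermite processes. Put
\[
Z_{kl}(\lambda)=Z_k(\lambda)\big(Z_l(1)-Z_l(\lambda)\big).
\]
\end{defn}

\subsection{Square integrable kernels}

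\begin{thm}\label{thm:max}
There are constants $C$ and $n_0$, depending only on $\gamma$, such that
\[
E\,W_n(h)\le C\,\|h\|_{(n)}\qquad\text{for all }h\in L^2(\NN)\text{ and }n\ge n_0 .
\]
\end{thm}

\begin{thm}\label{thm:limit}
Let $h\in L^2(\NN)$ be non-zero, and put $w_{kl}(n)=c_{kl}\sigma_k\sigma_l/\|h\|_{(n)}$. Along any subsequence on which every $w_{kl}(n)$ has a limit $w_{kl}$,
\[
\frac{U_n}{\|h\|_{(n)}}\dto\sum_{k,l}w_{kl}Z_{kl}\qquad\text{in }D[0,1].
\]
The series converges in mean for the supremum norm, and its sum is not the zero process. The weights converge along the whole sequence if $mD<1$, or if $1/D$ is not an integer, or if $L$ has a finite positive limit.
\end{thm}

In particular, the theorem of Dehling, Rooch and Wendler needs no summability condition.

\begin{cor}
Let $h\in L^2(\NN)$ have Hermite rank $m<1/D$, and put $b_n=n^2\gamma(n)^{m/2}$. Then $E\,W_n(h-h_m)=o(b_n)$, and
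\begin{equation}\label{eq:nclt}
\frac{U_n}{b_n}\dto\sum_{k+l=m}c_{kl}\,\beta_k\beta_l\,Z_{kl}\qquad\text{in }D[0,1].
\end{equation}
\end{cor}

\begin{proof}
For $k+l=m$ we have $\sigma_k\sigma_l\sim\beta_k\beta_lb_n$. A comparison of indices shows that $\sup_{k+l>m}\sigma_k\sigma_l=o(b_n)$. Hence $\|h-h_m\|_{(n)}=o(b_n)$, and the two theorems apply.
\end{proof}

\begin{remark}
(i) Every subsequence has a further subsequence on which the weights converge. Therefore $E\,W_n(h)\asymp\|h\|_{(n)}$ for each fixed kernel, so Theorem~\ref{thm:max} always gives the exact order.

(ii) Theorem~\ref{thm:max} has no analogue for second moments, because $h(\xi_i,\xi_j)$ need not be square integrable.

(iii) Since $S_k^2=S_kS_n-S_k(S_n-S_k)$, the choice $h=f\otimes f$ gives $E\,S_n^*(f)^2\le C\,E\,S_n(f)^2$. For the covariances \eqref{eq:cov}, this contains the $L^2$ inequality of Milesis and Zheng (2026), who allow more general covariance matrices.
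\end{remark}

\subsection{Arbitrary measurable kernels}
Let $\tau(u)=\max(-1,\min(u,1))$. The next result makes no moment assumption.

\begin{thm}\label{thm:iff}
Let $h:\R^2\to\R$ be measurable, and let $(b_n)$ be any positive regularly varying sequence. Put $\bar h_n=\tau(h/b_n)$ and
\[
A_n=\{x:\|\bar h_n(x,\cdot)\|_{(n)}>1\},\qquad B_n=\{y:\|\bar h_n(\cdot,y)\|_{(n)}>1\}.
\]
Then $W_n(h)/b_n\to0$ in probability if and only if
\begin{equation}\label{eq:three}
n\,\nu(A_n)\to0,\qquad n\,\nu(B_n)\to0,\qquad\big\|\bar h_n1_{A_n^c\times B_n^c}\big\|_{(n)}\to0 .
\end{equation}
\end{thm}

Applied to the difference of two kernels, the theorem decides whether one may be replaced by the other, uniformly in $\lambda$. With $h-h_m$ in place of $h$ and $b_n=n^2\gamma(n)^{m/2}$, it characterizes the reduction principle in probability.

\section{Tail criteria for the non-central limit theorem}

Under a mild moment assumption, the conditions become explicit, and they are necessary for the limit theorem itself. They involve the partial Hermite coefficients
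\[
f_l(x)=\int h(x,y)e_l(y)\,\nu(dy),\qquad\tilde f_l(y)=\int h(x,y)e_l(x)\,\nu(dx).
\]

\begin{thm}\label{thm:tail}
Let $1\le m<1/D$ and $b_n=n^2\gamma(n)^{m/2}$. Suppose that $h\in L^p(\NN)$ for some $p>4/(4-mD)$, and that $h$ has Hermite rank $m$. Then the following are equivalent.
\begin{enumerate}
\item[(a)] $W_n(h-h_m)/b_n\to0$ in probability.
\item[(b)] The convergence \eqref{eq:nclt} holds.
\item[(c)] $U_n/b_n$ converges in distribution in $D[0,1]$ to a process with continuous paths.
\item[(d)] For every integer $l$ with $0\le l<m/2$,
\[
n\,\nu\big(|f_l|+|\tilde f_l|>n\gamma(n)^{(m-l)/2}\big)\to0 .
\]
\end{enumerate}
\end{thm}

The value $p=4/3$ is always admissible. This is the exponent known from the central limit theorem for U-statistics of independent data; see Koroljuk and Borovskich (1994). Condition (d) holds automatically if $p>2/(2-mD)$, since $f_l,\tilde f_l\in L^p(\nu)$. For $m\le2$, it involves only the Hoeffding projections $f_0$ and $\tilde f_0$.

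\section{Examples}

\subsection{Examples with finite variance}

\subsubsection{Bounded kernels}
Theorem~\ref{thm:limit} covers $h(G(x),G(y))$ for all bounded measurable $h$ and all measurable $G$. Neither bounded variation nor a continuous marginal distribution is needed. For the Wilcoxon kernel $1_{\{x\le y\}}-\frac12$ we have $c_{01}=-c_{10}=1/(2\sqrt\pi)$, and the limit in \eqref{eq:nclt} is $\beta_1(\lambda Z_1(1)-Z_1(\lambda))/(2\sqrt\pi)$. This justifies the formal calculation of Dehling, Rooch and Wendler (2014, Section 4.1.2).

\subsubsection{Degenerate kernels with $mD>1$}
Let $D>1/2$, and let $u\in L^2(\nu)$ be even, centered and non-zero. For $h(x,y)=x\,u(y)$, the normalization has order $n^{3/2}\gamma(n)^{1/2}$. The limit is $Z_1(\lambda)(B(1)-B(\lambda))$, with a Brownian motion $B$ independent of $Z_1$. If instead $h$ is even and centered in each variable separately, then
\[
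n^{-1}U_n\dto\sum_{k,l\ge2}c_{kl}\,s_ks_l\,Z_{kl},\qquad s_k^2=\sum_{j\in\mathbb Z}\gamma(j)^k .
\]

\subsection{Examples with infinite variance}
In the last two examples, $u_\alpha$ is a function with $\nu(|u_\alpha|>t)\sim t^{-\alpha}$, $\alpha>1$, that is orthogonal to $e_0,\dots,e_m$. It can be obtained from any function with this tail by subtracting a polynomial.

\subsubsection{A singular kernel}
Let $h(x,y)=\operatorname{sgn}(y-x)|y-x|^{-a}$ with $0<a<1$. This kernel has rank one and bounded projections $f_0,\tilde f_0$, and it lies in $L^p$ for $p<1/a$. Hence \eqref{eq:nclt} holds whenever $a<1-D/4$.

\subsubsection{Hoeffding projections are not enough}
Let $m=3$, $D<1/3$ and $h(x,y)=e_3(x)+u_\alpha(x)y$, where $4/(4-3D)<\alpha<1/(1-D)$. Then $f_0=e_3$ and $\tilde f_0=0$. But $f_1=u_\alpha$ violates (d), so \eqref{eq:nclt} fails.

\subsubsection{The exponent $4/(4-mD)$ cannot be lowered}
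Let $h(x,y)=e_m(x)+u_\alpha(x)u_\alpha(y)$ with $1<\alpha<4/(4-mD)$. Then $h\in L^p$ for all $p<\alpha$, and (d) holds. The points $x$ with $|u_\alpha(x)|>n^{1/\alpha}$ and $|e_m(x)|\le b_n$ form a set of measure $(1+o(1))/n$. Uniformly on this set, $n\,\nu(|h(x,\cdot)|>b_n)\to\infty$, because $b_n=o(n^{2/\alpha})$. So $n\,\nu(A_n)\not\to0$. The second half of Section~\ref{sec:tailproof} shows, without using any moment of $h$, that this rules out (c), and hence (a) and (b).

\section{Proofs}

\subsection{Preliminaries}
Throughout, $n$ is large, and $C,c$ are positive constants that do not depend on $n$. We fix an integer $M\ge8/D$, a constant $\kappa$ with $16|\gamma(k)|\le\kappa k^{-D/2}$ for all $k\ge1$, and an integer $q$ with $\kappa q^{-D/2}\le1/20$. A set of indices is \emph{separated} if any two of them differ by more than $q$. A function has \emph{rank at least $k$} in a variable if it is orthogonal to $e_0,\dots,e_{k-1}$ in that variable. It has \emph{high rank} if this holds with $k=M$.

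As $\gamma(k)\to0$, we have $\rho:=\sup_{k\ge1}|\gamma(k)|<1$. For $i\ne j$, the law of $(\xi_i,\xi_j)$ has a density with respect to $\NN$ whose $L^2$ norm is at most $(1-\rho^2)^{-1/2}$. Hence null sets may be ignored, and
\begin{equation}\label{eq:pair}
E|h(\xi_i,\xi_j)|\le C\|h\|_2\qquad(i\ne j).
\end{equation}
Let $T_\theta$ be the Ornstein--Uhlenbeck operator, $T_\theta e_k=\theta^ke_k$. Nelson's hypercontractivity theorem states that, in any dimension, $\|T_\theta f\|_s\le\|f\|_p$ if $1\le p\le s$ and $\theta^2(s-1)\le p-1$. It implies that $\|e_k\|_s\le(s-1)^{k/2}$ for $s\ge2$, and that $E|f(\xi_i)f(\xi_j)|\le\|f\|_{1+\rho}^2$ for $i\neq j$. For this and the other standard facts on Wiener chaos used below, see Nourdin and Peccati (2012).

\begin{lem}\label{lem:sigma}
The sequence $\sigma_k(n)$ is regularly varying with index $1-\min(kD,1)/2$. If $\sum_j|\gamma(j)|^k<\infty$, then $\sigma_k^2/n$ has a positive limit. For large $n$, we have $\sigma_k^2\ge cn$ uniformly in $k\ge0$, and $\sigma_k^2\le Cn$ uniformly in $k>1/D$.
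\end{lem}

\begin{proof}
If $\gamma^k$ is not summable, Karamata's theorem gives the regular variation and $\sigma_k^2/n\to\infty$. Otherwise $\sigma_k^2/n\to\sum_{j\in\mathbb Z}\gamma(j)^k$. To see that this sum is positive, put $\gamma_N(j)=N^{-2}\sum_{a,b=1}^N\gamma(j+a-b)$. Since $\gamma$ is eventually positive and not summable, $\gamma_N$ is positive everywhere if $N$ is large. Its spectral measure is that of $\gamma$ times a function with values in $[0,1]$. So $\gamma_N$ and $\gamma-\gamma_N$ are positive definite, and by Schur's product theorem so is the summable sequence $\gamma^k-\gamma_N^k$. Thus $\sum_j\gamma(j)^k\ge\sum_j\gamma_N(j)^k>0$. The uniformity follows from $|\sigma_k^2/n-1|\le\sum_{j\ne0}|\gamma(j)|^k$, which tends to $0$ as $k\to\infty$.
\end{proof}

Choose bounded functions $\psi_0,\dots,\psi_{M-1}$ with $\langle\psi_k,e_l\rangle=1_{\{k=l\}}$ for $l<M$; suitable polynomials restricted to $[-1,1]$ will do. Put
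\[
\Pi f=\sum_{k<M}\langle f,e_k\rangle\psi_k,\qquad Qf=f-\Pi f .
\]
These operators are bounded on $L^p(\nu)$ for $1<p\le\infty$. The function $Qf$ has high rank, and $Qf=f$ if $f$ has high rank. For kernels, a subscript $1$ or $2$ indicates the variable on which the operator acts.

Let $1<p\le2$ and $k,l<M$. Suppose that $f$ vanishes outside a set of $\nu$-measure $O(1/n)$, and $g$ outside a set of $\NN$-measure $O(1/n^2)$. Then
\begin{equation}\label{eq:small}
\begin{split}
|\langle f,e_k\rangle|&\le C\|f\|_p\,n^{1/p-1}(\log n)^{k/2},\\
|\langle g,e_k\otimes e_l\rangle|&\le C\|g\|_p\,n^{2/p-2}(\log n)^{(k+l)/2}.
\end{split}
\end{equation}
This follows from H\"older's inequality, after splitting the integrals at a large multiple of $\sqrt{\log n}$. Since $\sigma_k(\log n)^{k/2}\le Cn$ for $k<M$, such a function $f$ satisfies
\begin{equation}\label{eq:smallnorm}
c\sqrt n\,\|f\|_2\le\|f\|_{(n)}\le C\sqrt n\,\|f\|_2 .
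\end{equation}

\subsection{Moment bounds for flat functions}
Let $\mu=n\nu$. We call a function $\phi$ of finitely many variables \emph{flat} if the $\mu$-integral of $\phi^2$ over any subset of its variables is at most $1$, for all values of the other variables. The empty subset is included, so $|\phi|\le1$. The integral over all variables is the \emph{mass} of $\phi$. Thus a kernel $g$ is flat if
\[
|g|\le1,\qquad n\|g(x,\cdot)\|_2^2\le1,\qquad n\|g(\cdot,y)\|_2^2\le1,\qquad n^2\|g\|_2^2\le1 .
\]
Since $|\Pi f|\le C\|f\|_2$, the operators $Q,Q_1,Q_2$ preserve flatness up to a constant factor, and they increase the mass by at most a constant factor.

Consider a product $\Phi(x_1,\dots,x_v)$ of at least two flat factors, each of mass at most $\delta\le1$. Each factor is a function of one or two distinct variables, every variable occurs, and there are at most eight occurrences in total. A variable is \emph{single} if it occurs in exactly one factor, and \emph{multiple} otherwise. Single variables have \emph{weight} $1/2$, and multiple variables have weight $1$.

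\begin{lem}\label{lem:moment}
Suppose that every factor has high rank in each of its single variables. Then
\[
\sum|E\,\Phi(\xi_{i_1},\dots,\xi_{i_v})|\le C\delta^{4/5},
\]
where the sum extends over all separated tuples in $\{1,\dots,3n\}$. If the indices of a set of variables of total weight at least $2$ are confined to an interval of $tn$ integers, $1/n\le t\le1$, then the bound improves to $C\delta^{4/5}t^{3/2}$.
\end{lem}

\begin{proof}
Let $w\le4$ be the total weight. The case $v=1$ follows from the Cauchy--Schwarz inequality, so let $v\ge2$.

\emph{Step 1: an estimate for product measure.} Let $\phi,\phi'\ge0$ be flat, and let $\phi''$ be the $\mu$-integral of $\phi\phi'$ over some of their common variables. Then $(\phi'')^2\le\alpha\alpha'$, where $\alpha,\alpha'$ are the corresponding integrals of $\phi^2$ and $(\phi')^2$. To integrate $\alpha\alpha'$ over further variables, first integrate over those that do not occur in $\alpha$, bound the resulting integral of $\alpha'$ by $1$, and then integrate $\alpha$. This shows that $\phi''$ is flat, with mass at most that of $\phi$. If all common variables were integrated out, its mass is at most the product of the two masses.

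Now multiply the absolute values of the factors of $\Phi$ one at a time, and integrate out each multiple variable when its last factor enters. At the last step, all common variables are integrated out. The result is therefore a function of the single variables with mass at most $\delta^2$. In terms of $\nu$,
\begin{equation}\label{eq:mixed}
\big\|\,\|\Phi\|_{L^1(\mathrm{multiple})}\big\|_{L^2(\mathrm{single})}\le\delta n^{-w}.
\end{equation}

\emph{Step 2: smoothing.} For a separated tuple, put $\Delta_a=\min_{b\ne a}|i_a-i_b|$ and $\theta_a^2=\kappa\Delta_a^{-D/2}\le1/20$. Let $\Sigma$ have unit diagonal and off-diagonal entries $\gamma(i_a-i_b)/(\theta_a\theta_b)$. These are at most $1/16$ in absolute value, so the eigenvalues $z_a$ of $\Sigma$ lie in $[1/2,3/2]$. The density of $Y\sim N(0,\Sigma)$ with respect to $\nu^{\otimes v}$ has squared $L^2$ norm $\prod_a(z_a(2-z_a))^{-1/2}\le C$. Moreover, $(\xi_{i_a})_a$ has the law of $(\theta_aY_a+(1-\theta_a^2)^{1/2}\eta_a)_a$, where $\eta$ is a standard normal vector independent of $Y$. Consequently
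\[
|E\,\Phi(\xi_{i_1},\dots,\xi_{i_v})|\le C\,\|(T_{\theta_1}\otimes\dots\otimes T_{\theta_v})\Phi\|_2 .
\]
Each single variable contributes a factor $\theta_a^M\le C\Delta_a^{-2}$, by the rank assumption. To the multiple variables we apply hypercontractivity from $L^{1+\theta^2}$ to $L^2$, where $\theta$ is the largest of their $\theta_a$, and $\theta=0$ if there are none. Using $|\Phi|\le1$, Jensen's inequality and \eqref{eq:mixed}, we obtain the bound
\[
C(\delta n^{-w})^{1/(1+\theta^2)}\prod_{a\text{ single}}\Delta_a^{-2}\le C\delta^{4/5}n^{-w}n^{4\theta^2}\prod_{a\text{ single}}\Delta_a^{-2}.
\]
We always have $n^{4\theta^2}\le n^{1/5}$. Furthermore $n^{4\theta^2}\le C$, unless $\Delta_a\le(\log n)^{2/D}$ for some multiple variable. Therefore
\begin{equation}\label{eq:tuple}
|E\,\Phi(\xi_{i_1},\dots,\xi_{i_v})|\le C\delta^{4/5}n^{-w}\Big(1+n^{1/4}\sum_{a\text{ multiple}}\Delta_a^{-2}\Big)\prod_{a\text{ single}}\Delta_a^{-2}.
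\end{equation}

\emph{Step 3: counting.} Insert $\Delta_a^{-2}\le\sum_{b\ne a}|i_a-i_b|^{-2}$ in \eqref{eq:tuple} and multiply out. Each term defines a graph on the variables, with an edge for each factor $|i_a-i_b|^{-2}$. No single variable is isolated, so every component has weight at least $1$. If there are $d$ components, then $\varepsilon:=w-d\ge0$. In the terms that carry $n^{1/4}$, some multiple variable is not isolated, and so $\varepsilon\ge1/2$. Once one index in each component is fixed, the sum over the other indices is bounded, as one sees by summing along a spanning forest. This gives the first assertion.

For the second, let $d'$ components contain confined variables. Their total weight is at most $d'+\varepsilon$, so $d'+\varepsilon\ge2$. Apart from the factor $C\delta^{4/5}$, the two kinds of terms sum to at most
\[
t^{d'}n^{-\varepsilon}\le t^2\qquad\text{and}\qquad t^{d'}n^{1/4-\varepsilon}\le t^{7/4},
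\]
respectively, because $1/n\le t$.
\end{proof}

Let $F\subset\R^2$ satisfy $n^2\NN(F)\le\delta\le1$. Then $\Phi=1_F$, with both variables treated as multiple, satisfies \eqref{eq:mixed} with $w=2$, so Step 2 applies to it. Together with \eqref{eq:pair}, this yields
\begin{equation}\label{eq:hit}
\begin{split}
\sum_{i,j\le n,\ j-i>q}P((\xi_i,\xi_j)\in F)&\le C\delta^{4/5},\\
\sum_{i,j\le n,\ 0<j-i\le q}P((\xi_i,\xi_j)\in F)&\le C\delta^{1/2}.
\end{split}
\end{equation}
Define $W_n^\circ$ like $W_n$, but using only the pairs with $j-i>q$. At most $q^2$ pairs are omitted for each $\lambda$, so
\begin{equation}\label{eq:near}
|W_n(g)-W_n^\circ(g)|\le q^2\max_{i,j\le n,\ 0<j-i\le q}|g(\xi_i,\xi_j)| .
\end{equation}
In particular, both $W_n(u\otimes v)$ and $W_n^\circ(u\otimes v)$ are at most $C\,S_n^*(u)S_n^*(v)$.

From now on, $I=\{1,\dots,n\}$, $I_s=\{1,\dots,[sn]\}$ for $0\le s\le1$, $J=\{2n+1,\dots,3n\}$, and
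\[
S(I',J';g)=\sum_{i\in I'}\sum_{j\in J'}g(\xi_i,\xi_j).
\]

\begin{lem}\label{lem:flat}
Let $f(x)$ and $g(x,y)$ be flat, of mass at most $\delta\le1$, and of high rank in each variable. Then $\|S_N(f)\|_8\le C$ for $N\le n$, and $\|S(I_s,J;g)\|_4\le C$. Moreover, for all $z>0$,
\[
P(S_n^*(f)>z)+P(W_n^\circ(g)>z)\le C\delta^{4/5}z^{-4}.
\]
\end{lem}

\begin{proof}
For the moment bounds, split the indices into residue classes modulo $q+1$, expand the power, group the terms according to which indices coincide, and apply Lemma~\ref{lem:moment}. In the same way, $E\,S_n(f)^4\le C\delta^{4/5}$.

We use the following case of Billingsley (1999, Theorem 10.1). If random variables $V_0=0,V_1,\dots,V_n$ satisfy
\begin{equation}\label{eq:adj}
E\big[(V_b-V_a)^2(V_d-V_b)^2\big]\le\eta\,((d-a)/n)^{3/2},\qquad a\le b\le d,
\end{equation}
then $P(\max_k\min(|V_k|,|V_n-V_k|)>z)\le C\eta z^{-4}$.

Let $\mathcal T\subset I$ be separated, and let $V_k$ be the sum of $g(\xi_i,\xi_j)$ over $i,j\in\mathcal T$ with $i\le k<j$. Then $V_b-V_a$ is a signed sum over pairs that have an index in $(a,b]$. In every term of the expanded product in \eqref{eq:adj}, the variables with index in $(a,b]$ therefore have total weight at least $1$. The same holds for $(b,d]$. Lemma~\ref{lem:moment} gives \eqref{eq:adj} with $\eta=C\delta^{4/5}$. Since $V_n=0$, the weak $L^4$ norm of $\max_k|V_k|$ is at most $C\delta^{1/5}$.

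Now let $(\omega_i)$ be independent fair coin tosses, and take
\[
\mathcal T=\{i\le n:\omega_i=1,\ \omega_{i+1}=\dots=\omega_{i+q}=0\}.
\]
This set is separated, and it contains a given pair with $j-i>q$ with probability $4^{-q-1}$. Hence $W_n^\circ(g)\le4^{q+1}E_\omega\max_k|V_k|$. The bound for $g$ follows because weak $L^4$ is normable.

For $f$, let $V_k$ be the partial sums over one residue class. They satisfy \eqref{eq:adj} and $EV_n^4\le C\delta^{4/5}$ for the same reasons, and $|V_k|\le\min(|V_k|,|V_n-V_k|)+|V_n|$.
\end{proof}

\begin{lem}\label{lem:low}
Fix $k$, and let $u=e_k$, or $u=\psi_k$ if $k<M$. Then $\|S_N(u)\|_8\le C\sigma_k(n)(N/n)^{3/8}$ for $N\le n$, and $\|S_n^*(u)\|_8\le C\sigma_k(n)$.
\end{lem}

\begin{proof}
Hypercontractivity gives $\|S_n(e_k)\|_8\le C\sigma_k(n)$. Next,
\[
\psi_k=e_k-Q(e_k1_{\{|e_k|\le\sqrt n\}})-Q(e_k1_{\{|e_k|>\sqrt n\}}).
\]
The second term is $C\sqrt n$ times a flat function, and the third has $L^8$ norm $O(1/n)$. So $\|S_n(\psi_k)\|_8\le C\sigma_k(n)$ by Lemma~\ref{lem:flat}. As $\sigma_k$ has index at least $1/2$, Potter's bounds give the first assertion. A dyadic decomposition gives $\|S_n^*(u)\|_8\le\sum_{2^s\le n}(n2^{-s})^{1/8}\|S_{2^s}(u)\|_8$, and the second follows.
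\end{proof}

\subsection{Proof of Theorem \ref{thm:max}}
The next proposition passes from flat functions to general ones.

\begin{prop}\label{prop:trunc}
Let $1<p\le2$, and let $f\in L^p(\nu)$ and $g\in L^p(\NN)$ have high rank in each variable. With $C$ depending only on $p$ and $\gamma$,
\[
P(S_n^*(f)>1)\le C\big(n\|f\|_p^p\big)^{4/5},\qquad P(W_n^\circ(g)>1)\le C\big(n^2\|g\|_p^p\big)^{3/5}.
\]
\end{prop}

\begin{proof}
Put $X=\max_{k<M}n^{-1}(\log n)^{k/2}S_n^*(\psi_k)$. By Lemma~\ref{lem:low}, $\|X\|_8\le C$.

We may assume that $\delta=n\|f\|_p^p\le1$. With $f'=f1_{\{|f|>1\}}$ we have $f=Q(f-f')+f'-\Pi f'$. The function $f-f'$ is flat with mass at most $\delta$, so Lemma~\ref{lem:flat} covers the first term. The second term vanishes at $\xi_1,\dots,\xi_n$, except with probability at most $\delta$. By \eqref{eq:small}, $S_n^*(\Pi f')\le C\delta^{1/p}X$. This proves the first inequality.

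For the second, assume that $0<\delta=n^2\|g\|_p^p\le1$. The sets
\[
A=\{x:n\|g(x,\cdot)\|_p^p>1\},\qquad B=\{y:n\|g(\cdot,y)\|_p^p>1\}
\]
have measure at most $\delta/n$. Write $g=g_0+g_1+g_2+g_3$, where
\[
g_1=g1_{A\times\R},\qquad g_2=g1_{A^c\times B},\qquad g_3=g1_{A^c\times B^c}1_{\{|g|>1\}} .
\]
Then $g_0$ is flat with mass at most $\delta$. Since $g=Q_1Q_2g$,
\begin{align*}
g={}&Q_1Q_2g_0+(Q_2g_1+Q_1g_2+g_3)\\
&-\Pi_1Q_2(g_1+g_3)-Q_1\Pi_2(g_2+g_3)-\Pi_1\Pi_2g_3 .
\end{align*}
We show that, for each of these five terms, $W_n^\circ$ exceeds $1/5$ with probability at most $C\delta^{3/5}$.

The first term is covered by Lemma~\ref{lem:flat}. The second vanishes outside $(A\times\R)\cup(\R\times B)\cup\{|g|>1\}$. By \eqref{eq:hit}, the probability that some pair with $j-i>q$ falls in this set is at most $C\delta^{4/5}$.

The third term equals $-\sum_{k<M}\psi_k\otimes Qv_k$, where $v_k(y)=\langle(g_1+g_3)(\cdot,y),e_k\rangle$. For every $y$, the section $(g_1+g_3)(\cdot,y)$ vanishes outside a set of measure at most $2/n$. Hence \eqref{eq:small} gives
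\[
n^{1/p}\|v_k\|_p\le C\delta^{1/p}n^{-1}(\log n)^{k/2}.
\]
By the first inequality of the proposition, $W_n^\circ(\psi_k\otimes Qv_k)\le C\delta^{1/p}XX'$ for a random variable $X'$ with $P(X'>z)\le Cz^{-4p/5}$. Now
\[
P(XX'>c\delta^{-1/p})\le P(X>\delta^{-1/(4p)})+P(X'>c\delta^{-3/(4p)})\le C\delta^{3/5}.
\]
The fourth term is treated symmetrically. For the fifth, \eqref{eq:small} gives $W_n^\circ(\Pi_1\Pi_2g_3)\le C\delta^{1/p}X^2$, and Markov's inequality applies.
\end{proof}

Every $h\in L^p(\NN)$, $p>1$, can be written as
\begin{equation}\label{eq:dec}
h=h^{\mathrm{low}}+\sum_{l<M}(r_l\otimes e_l+e_l\otimes\tilde r_l)+g,\qquad h^{\mathrm{low}}=\sum_{k,l<M}c_{kl}\,e_k\otimes e_l .
\end{equation}
Here $r_l$ and $\tilde r_l$ arise from $f_l$ and $\tilde f_l$ by removing the Hermite terms of degree less than $M$. The functions $r_l,\tilde r_l,g$ lie in $L^p$ and have high rank in each variable.

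Let $p=2$. By Proposition~\ref{prop:trunc} and homogeneity,
\[
P(S_n^*(r_l)>z\sqrt n\|r_l\|_2)\le Cz^{-8/5},\qquad P(W_n^\circ(g)>zn\|g\|_2)\le Cz^{-6/5}.
\]
Combining these with Lemma~\ref{lem:low}, \eqref{eq:near} and \eqref{eq:pair}, we obtain
\begin{align*}
E\,W_n(e_k\otimes e_l)&\le C\sigma_k\sigma_l\qquad(k,l<M),\\
E\,W_n(r_l\otimes e_l)&\le C\|S_n^*(r_l)\|_{8/7}\|S_n^*(e_l)\|_8\le C\sqrt n\,\sigma_l\|r_l\|_2,\\
E\,W_n(g)&\le Cn\|g\|_2,
\end{align*}
and likewise for $e_l\otimes\tilde r_l$. As $\sigma_k^2\ge cn$ for all $k$, each of the finitely many terms in \eqref{eq:dec} contributes at most $C\|h\|_{(n)}$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:limit}}
The first lemma collects known results. Its independence statement goes back to Nourdin and Rosi\'nski (2014), Bai and Taqqu (2013), and Nourdin, Nualart and Peccati (2016). We include the argument so that the case $kD=1$ is covered.

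\begin{lem}\label{lem:joint}
For every $R$, the processes $S_{[n\,\cdot]}(e_k)/\sigma_k(n)$, $0\le k\le R$, converge jointly in $D[0,3]^{R+1}$ to $(Z_k)_{k\le R}$.
\end{lem}

\begin{proof}
Tightness follows from Lemma~\ref{lem:low} and stationarity. The components with $kD<1$ converge jointly to the Hermite processes (Dobrushin and Major, 1979; Bai and Taqqu, 2013). Each component with $kD\ge1$ has Brownian finite-dimensional limits (Breuer and Major, 1983, Theorems 1 and $1'$). By the fourth moment theorem (Nourdin and Peccati, 2012, Theorem 5.2.7), the chaos kernel $g_n$ of a value of such a component, of order $l$ say, satisfies $\|g_n\otimes_rg_n\|\to0$ for $0<r<l$. For any bounded sequence of chaos kernels $f_n$ of order $k\le l$, it follows that
\[
\|f_n\otimes_rg_n\|^2\le\|f_n\|^2\|g_n\otimes_{l-r}g_n\|\to0,\qquad1\le r\le k,\ r<l .
\]
Let $F_n$ and $G_n$ be fixed linear combinations of values of the components with $kD<1$ and $kD\ge1$, respectively, and let $v=\lim EG_n^2$. Write $\Gamma(F,G)=\langle\nabla F,-\nabla\mathcal L^{-1}G\rangle$, where $\nabla$ is the Malliavin derivative and $\mathcal L$ the Ornstein--Uhlenbeck generator. By the product formula and the last display, $\Gamma(F_n,G_n)\to0$ and $\Gamma(G_n,G_n)\to v$ in $L^2$. Gaussian integration by parts shows that $\phi_n(t)=E\exp(iF_n+itG_n)$ satisfies $\phi_n'(t)=-tv\phi_n(t)+o(1)$, locally uniformly. Hence $\phi_n(t)=e^{-vt^2/2}\phi_n(0)+o(1)$. Since different chaoses are orthogonal, this identifies the joint limit.
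\end{proof}

\begin{lem}\label{lem:indep}
Let either $V_l(s)=Z_l(1)-Z_l(s)$ for all $l$, or $V_l(s)=Z_l(3)-Z_l(2)$ for all $l$. If $\sum w_{kl}^2<\infty$ and $\sum w_{kl}Z_k(s)V_l(s)=0$ almost surely for each $s\in(0,1)$, then all $w_{kl}$ vanish.
\end{lem}

\begin{proof}
A product $Z_k(s)V_l(s)$ with $\max(k,l)D\ge1$ is non-zero and orthogonal to all the other products, because Brownian increments are independent and different orders are uncorrelated. So its coefficient vanishes, and a finite sum remains.

Suppose that $k$ is the largest index for which some $w_{kl}\ne0$, and put $V=\sum_lw_{kl}V_l(0)$. Divide the sum by $s^{1-kD/2}$ and let $s\to0$. By self-similarity, $s^{-1+kD/2}Z_k(s)V\to0$ in probability. The factor in front of $V$ has the law of $Z_k(1)$. This law has no atom at $0$, since $Z_0(1)=1$ and non-zero elements of a Wiener chaos of positive order have densities. Thus $V=0$ almost surely, which contradicts $EV^2=\sum_lw_{kl}^2$.
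\end{proof}

We now prove the theorem. By Lemma~\ref{lem:sigma}, the product $\sigma_k\sigma_l$ is determined up to a uniform constant by $(\min(k,M),\min(l,M))$. This divides the pairs with $c_{kl}\neq0$ into finitely many classes. Comparing each pair with a fixed member of its class, we get $|w_{kl}(n)|\le C_h|c_{kl}|$. Hence the weights converge in $\ell^2$ along the given subsequence, and $\sum w_{kl}^2=1$.

Let $h^R=\sum_{k,l\le R}c_{kl}\,e_k\otimes e_l$. By Lemma~\ref{lem:joint} and the continuous mapping theorem,
\[
U_n(\cdot\,;h^R)/\|h\|_{(n)}\dto\sum_{k,l\le R}w_{kl}Z_{kl}.
\]
By Theorem~\ref{thm:max},
\[
E\,W_n(h-h^R)/\|h\|_{(n)}\le C_h\|h-h^R\|_2,
\]
which tends to $0$ as $R\to\infty$. The same bound for $h^{R'}-h^R$, together with Fatou's lemma, shows that the limit series is Cauchy in mean for the supremum norm. Letting first $n$ and then $R$ tend to infinity, we obtain the asserted convergence. The limit is non-zero by Lemma~\ref{lem:indep}.

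It remains to discuss convergence of the weights. For $mD<1$, it follows from the two estimates for $\sigma_k\sigma_l$ in the proof of the Corollary. In the other cases it suffices, by dominated convergence, that all ratios $\sigma_k\sigma_l/(\sigma_{k'}\sigma_{l'})$ converge in $[0,\infty]$. If $L$ has a finite positive limit, this holds because each $\sigma_k$ is asymptotic to a multiple of some $n^a(\log n)^b$. If $1/D$ is not an integer, then $\sigma_k\sigma_l$ is asymptotic to a multiple of $n^{2-s/2}\gamma(n)^{t/2}$. Here $s$ counts the indices among $k,l$ that exceed $1/D$, and $t$ is the sum of the others. Since $tD<2$ and $1/D$ is not an integer, the number $s+tD$ determines $(s,t)$. So the ratios converge in this case too. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:iff}}
Assume \eqref{eq:three}. Put $g_n=\bar h_n1_{A_n^c\times B_n^c}$ and $F_n=\{|h|>b_n\}\cap(A_n^c\times B_n^c)$. Then
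\[
n^2\NN(F_n)\le n^2\|g_n\|_2^2\le C\|g_n\|_{(n)}^2\to0 .
\]
By \eqref{eq:three} and \eqref{eq:hit}, with probability tending to one no $\xi_i$ lies in $A_n\cup B_n$ and no pair $(\xi_i,\xi_j)$, $i<j\le n$, lies in $F_n$. On this event $W_n(h)/b_n=W_n(g_n)$, and Theorem~\ref{thm:max} proves sufficiency.

For necessity, we compare the samples indexed by $I$ and $J$ with independent ones. Fix $i,i'\in I$ and $j,j'\in J$, and drop repeated indices. Let $P_0$ be the product of the laws of $(\xi_i,\xi_{i'})$ and $(\xi_j,\xi_{j'})$, with expectation $E_0$. Let $\Lambda$ be the density of the joint law with respect to $P_0$. The two covariance matrices have eigenvalues in $[1-\rho,2]$, and the cross-covariances are $O(\gamma(n))$. Hence the canonical variables $u_a,v_a$ of the two groups are linear forms with bounded coefficients, and the canonical correlations $\rho_a$, of which there are at most two, are $O(\gamma(n))$. Mehler's formula gives
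\[
\Lambda=\prod_a\sum_{k\ge0}\rho_a^k\,e_k(u_a)e_k(v_a)=\sum_{r\ge0}\Lambda_r,\qquad\Lambda_0=1,
\]
where $\Lambda_r$ collects the terms of degree $r$ in the $\rho_a$. Thus $\Lambda_r$ is a polynomial of degree at most $r$ in each group of variables, with coefficients $O(\gamma(n)^r)$. From $\|e_k\|_s\le(s-1)^{k/2}$ we get, for fixed $R\ge0$ and $2\le s<\infty$, uniformly in the indices,
\begin{equation}\label{eq:mehler}
\Big\|\Lambda-\sum_{r<R}\Lambda_r\Big\|_{L^s(P_0)}\le C\gamma(n)^R .
\end{equation}

We say that kernels $h_n$ have \emph{small rows} if $\max_{i\in I}|S(\{i\},J_n;h_n)|\to0$ in probability for every choice of intervals $J_n\subset J$. In the next two lemmas, $n$ may run through a subsequence, and $\bar h_n=\tau(h_n)$.

\begin{lem}\label{lem:core}
Suppose that the $h_n$ have small rows, that $S(I_s,J;h_n)\to0$ in probability for each $s\in[0,1]$, and that
\begin{equation}\label{eq:bdd}
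\sup_x\|\bar h_n(x,\cdot)\|_{(n)}+\sup_y\|\bar h_n(\cdot,y)\|_{(n)}+\|\bar h_n\|_{(n)}\le C .
\end{equation}
Then $\|\bar h_n\|_{(n)}\to0$.
\end{lem}

\begin{proof}
Let $F=\{|h_n|>1\}$ and $g=Q_2\bar h_n$. By \eqref{eq:bdd}, the kernels $\bar h_n$, $1_F$ and $g$ are flat up to a constant factor.

\emph{Step 1: large values do not occur.} Let $N=S(I,J;1_F)$. We claim that $EN\to0$. Otherwise $EN\ge c$ along a subsequence. Split the indices into residue classes modulo $q+1$, and write $1_F=1_F\cdot1_F$, so that its variables are multiple. Lemma~\ref{lem:moment} then gives $EN^2\le C$. Hence $P(N\ge1)\ge c_0$ for some $c_0>0$.

Divide $J$ into $d$ intervals of nearly equal length, called blocks, where $d$ is fixed below. Let $J(j)$ be the block of $j$ with $j$ removed, and put
\[
Y=\sum_{i\in I,\,j\in J}1_F(\xi_i,\xi_j)\Big(S(\{i\},J(j);1_F)+16\,S(\{i\},J(j);g)^2\Big).
\]
We split the inner sums into the indices $j'$ with $|j'-j|>q$ and the remaining ones. The former are split further into residue classes, and each indicator is again written as a square. In every resulting product, the variables with index in the block of $j$ have total weight $2$. By Lemma~\ref{lem:moment}, their contribution to $EY$ is at most $Cd\cdot d^{-3/2}$.

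The remaining indices contribute at most a constant times the sum of $O(n^2)$ terms $E[u(\xi_i,\xi_j)u(\xi_i,\xi_{j'})]$ with $j\ne j'$, where $u=1_F+g^2$. We have $0\le u\le C$, $\|u(x,\cdot)\|_1\le C/n$ and $\|u\|_1\le C/n^2$. With $\varepsilon=(1-\rho)/(1+\rho)$, hypercontractivity gives
\[
E_0[u(\xi_i,\xi_j)u(\xi_i,\xi_{j'})]\le C\int\|u(x,\cdot)\|_1^{1+\varepsilon}\,\nu(dx)\le Cn^{-2-\varepsilon}.
\]
By H\"older's inequality and \eqref{eq:mehler}, with $R=0$ and $s$ large, the true expectation is $o(n^{-2})$. Altogether, $EY\le Cd^{-1/2}+o(1)$.

Next, $\bar h_n-g=\Pi_2\bar h_n$, and $|\langle\bar h_n(x,\cdot),e_l\rangle|\le C/\sigma_l$ by \eqref{eq:bdd}. So all the sums $|S(\{i\},J(j);\bar h_n-g)|$ are bounded by
\[
Y'=C\sum_{l<M}\sigma_l^{-1}\Big(1+\max_{\text{blocks }K}\Big|\sum_{j\in K}\psi_l(\xi_j)\Big|\Big).
\]
Lemma~\ref{lem:low} gives $E(Y')^8\le Cd^{-2}+o(1)$. Choose $d$ so large that the event $\{N\ge1,\ Y<1,\ Y'\le1/4\}$ has probability at least $c_0/2$ for large $n$.

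On this event, there is a pair with $|h_n(\xi_i,\xi_j)|>1$. Since $Y<1$, the kernels $h_n$ and $\bar h_n$ agree at $(\xi_i,\xi_{j'})$ for all $j'\in J(j)$, and $|S(\{i\},J(j);g)|<1/4$. Hence $|S(\{i\},K;h_n)|>1/2$ for the block $K$ of $j$. This contradicts the assumption of small rows. So $EN\to0$, and consequently $S(I_s,J;\bar h_n)\to0$ in probability.

\emph{Step 2: convergence in $L^2$.} Let $c_{kl},f_l,\tilde f_l$ now refer to $\bar h_n$. Then
\[
\bar h_n=Q_1Q_2\bar h_n+\sum_{l<M}\big(Qf_l\otimes\psi_l+\psi_l\otimes Q\tilde f_l\big)+\sum_{k,l<M}c_{kl}\,\psi_k\otimes\psi_l .
\]
By \eqref{eq:bdd}, the functions $\sigma_lf_l$ and $\sigma_l\tilde f_l$ are flat up to a constant factor, and $|c_{kl}|\sigma_k\sigma_l\le C$. Lemmas \ref{lem:flat} and \ref{lem:low} show that $S(I_s,J;\bar h_n)$ is bounded in $L^4$. It therefore tends to $0$ in $L^2$.

\emph{Step 3: the second moment.} For $0\le k,l\le M$, let $g_{kl}$ be the sum of the Hermite terms $c_{ab}\,e_a\otimes e_b$ of $\bar h_n$ with $\min(a,M)=k$ and $\min(b,M)=l$. Then $\|g_{kl}\|_2\le C/(\sigma_k\sigma_l)$. Also $\|g_{kl}\|_4\le C$, because $|\bar h_n|\le1$. By interpolation, there is a $p>2$ with
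\[
\|g_{kl}\|_p\le Cn^{D/10}/(\sigma_k\sigma_l).
\]
Suppose that $\max(k,k',l,l')=M$. We claim that
\begin{equation}\label{eq:decouple}
\sum_{i,i'\in I}\sum_{j,j'\in J}\Big|E_0\big[g_{kl}(\xi_i,\xi_j)\,g_{k'l'}(\xi_{i'},\xi_{j'})\,(\Lambda-1)\big]\Big|\to0 .
\end{equation}
By \eqref{eq:mehler} with $R>4/D$, it is enough to prove this with $\Lambda_r$ in place of $\Lambda-1$, for $1\le r<R$. Multiplication by a monomial $x^ay^b$ is bounded from $L^p$ to $L^2$, and lowers the ranks in the two variables by at most $a$ and $b$. Moreover, for all $u,u'\in L^2(\NN)$,
\[
E_0[u(\xi_i,\xi_j)u'(\xi_{i'},\xi_{j'})]=\sum_{a,b}\langle u,e_a\otimes e_b\rangle\langle u',e_a\otimes e_b\rangle\gamma(i-i')^a\gamma(j-j')^b .
\]
After a monomial of $\Lambda_r$ has been distributed over the two kernels, only terms with $2a\ge k+k'-r$ and $2b\ge l+l'-r$ occur. Hence the sum in question is at most $C\|g_{kl}\|_p\|g_{k'l'}\|_p\,G_r(k+k')G_r(l+l')$, where
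\[
G_r(z)=\gamma(n)^{r/2}\sum_{i,i'\le n}|\gamma(i-i')|^{(z-r)_+/2}\le n^{2-\min(zD,\,2+rD)/2+o(1)}.
\]
On the other hand, $\sigma_k\sigma_{k'}\ge n^{2-\min((k+k')D,\,2)/2-o(1)}$. So the ratio $G_r(k+k')/(\sigma_k\sigma_{k'})$ is always at most $n^{o(1)}$, and it is at most $n^{-D/2+o(1)}$ if $\max(k,k')=M$. The same holds for $l,l'$. The sum is therefore at most $n^{D/5-D/2+o(1)}$, which proves \eqref{eq:decouple}.

Different pieces $g_{kl}$ are orthogonal under $P_0$. Thus \eqref{eq:decouple} implies
\[
E\,S(I_s,J;\bar h_n)^2=E\,S(I_s,J;\bar h_n^{\mathrm{low}})^2+E_0\,S(I_s,J;\bar h_n-\bar h_n^{\mathrm{low}})^2+o(1),
\]
where $E_0$ treats the two samples as independent. By Step 2, both terms on the right tend to $0$. For $s=1$, the second of them equals $\|\bar h_n-\bar h_n^{\mathrm{low}}\|_{(n)}^2$. Finally, let $(w_{kl})$ be a limit point of the bounded array $(c_{kl}\sigma_k\sigma_l)_{k,l<M}$. By Lemma~\ref{lem:joint}, $\sum w_{kl}Z_k(s)(Z_l(3)-Z_l(2))=0$ almost surely for each $s$. Lemma~\ref{lem:indep} gives $w=0$, so $\|\bar h_n^{\mathrm{low}}\|_{(n)}\to0$ as well.
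\end{proof}

\begin{lem}\label{lem:rows}
If the $h_n$ have small rows, then $n\,\nu\{x:\|\bar h_n(x,\cdot)\|_{(n)}>1\}\to0$.
\end{lem}

\begin{proof}
Otherwise, along a subsequence, this set has a subset $A$ of measure $c/n$. For $x\in A$, the function $z\mapsto\|\tau(h_n(x,\cdot)/z)\|_{(n)}$ is continuous and tends to $0$ as $z\to\infty$. Let $z(x)\ge1$ be the first point of $[1,\infty)$ at which it equals $1$; this is measurable in $x$. Put
\[
h_n'(x,y)=1_A(x)h_n(x,y)/z(x).
\]
These kernels have small rows. The expected number of $i\in I$ with $\xi_i\in A$ is $c$, so also $S(I_s,J;h_n')\to0$ in probability.

The sections of $\tau(h_n')$ for fixed $x$ have norm $1_A(x)$. The sections for fixed $y$ are bounded by $1_A$, so they have bounded norm by \eqref{eq:smallnorm}. Applying \eqref{eq:smallnorm} to each function $x\mapsto\langle\tau(h_n'(x,\cdot)),e_l\rangle$, and summing over $l$ with weights $\sigma_l^2$, we find
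\[
\|\tau(h_n')\|_{(n)}^2\asymp n\int\|\tau(h_n'(x,\cdot))\|_{(n)}^2\,\nu(dx)=c .
\]
This contradicts Lemma~\ref{lem:core}.
\end{proof}

We can now prove necessity. Assume that $W_n(h)=o_P(b_n)$, and put $h_n=h/b_n$. For $k\le n$ and $2n\le u\le v\le3n$,
\begin{equation}\label{eq:rect}
S(\{1,\dots,k\},(u,v];h)=U_v(k/v)-U_u(k/u).
\end{equation}
By regular variation, $b_u,b_v\le Cb_n$. So the $h_n$ have small rows, and $S(I_s,J;h_n)\to0$ in probability. Lemma~\ref{lem:rows} gives $n\,\nu(A_n)\to0$. Reversing time preserves the law of $(\xi_1,\dots,\xi_n)$ and exchanges the two arguments of $h$. Hence $n\,\nu(B_n)\to0$ too.

Let $h_n''=h_n1_{A_n^c\times B_n^c}$, and suppose that $\|\tau(h_n'')\|_{(n)}\ge c$ along a subsequence. Choose $z_n\ge1$ with $\|\tau(h_n''/z_n)\|_{(n)}=c$. With probability tending to one, $h_n''$ and $h_n$ agree at all pairs from the sample. So the kernels $h_n''/z_n$ satisfy the first two assumptions of Lemma~\ref{lem:core}. For $x\notin A_n$, the difference
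\[
\tau(h_n''(x,\cdot)/z_n)-\bar h_n(x,\cdot)/z_n
\]
is bounded by $2$ and vanishes outside $B_n\cup\{|h_n(x,\cdot)|>1\}$, a set of measure $O(1/n)$. By \eqref{eq:smallnorm}, the sections of $\tau(h_n''/z_n)$ for fixed $x$ have bounded norm. The same argument applies for fixed $y$. Thus \eqref{eq:bdd} holds, and Lemma~\ref{lem:core} gives a contradiction. This proves the third condition in \eqref{eq:three}. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:tail}}\label{sec:tailproof}
We may assume that $p\le2$. The assumption on $p$ means that $n^{2/p}=O(b_nn^{-\varepsilon})$ for some $\varepsilon>0$. By the Corollary applied to $h_m$, (a) implies (b), and (b) implies (c). Put $a_n=a_n(l)=b_n/\sigma_l$. For $l<m/2$, this sequence is asymptotic to a multiple of the threshold in (d), and it is regularly varying with index $\alpha=1-(m-l)D/2\in(1/2,1)$. Constant factors in the threshold therefore do not affect (d).

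\emph{(d) implies (a).} We use the decomposition \eqref{eq:dec}. The polynomial $h^{\mathrm{low}}-h_m$ is negligible by the Corollary. By Proposition~\ref{prop:trunc}, \eqref{eq:near} and \eqref{eq:hit}, we have $W_n(g)=O_P(n^{2/p})=o_P(b_n)$. By Lemma~\ref{lem:low} and symmetry, it remains to show that $S_n^*(r_l)=o_P(a_n)$ for $l<M$.

If $l\ge m/2$, the index of $a_n$ is at least $1-mD/4>1/p$, while $S_n^*(r_l)=O_P(n^{1/p})$ by Proposition~\ref{prop:trunc}. Now let $l<m/2$. As $r_l-f_l$ is a polynomial, (d) gives $n\,\nu(|r_l|>a_n)\to0$. Put $r'=r_l1_{\{|r_l|\le a_n\}}$ and $r''=r_l-r'$, and fix $1<s<1/\alpha$. Karamata's theorem yields
\[
n\|r'\|_2^2=o(a_n^2),\qquad n\|r''\|_s^s=o(a_n^s).
\]
Since $r_l=Qr'+Qr''$, the claim follows from Proposition~\ref{prop:trunc}, used with the exponents $2$ and $s$.

\emph{(c) implies (d).} Under (c), the largest jump of $U_n$ is $o_P(b_n)$. Taking differences in $k$ in \eqref{eq:rect}, we see that the kernels $h/b_n$ have small rows. By Lemma~\ref{lem:rows}, $n\,\nu(A_n)\to0$, with $A_n$ as in Theorem~\ref{thm:iff}. So far no moment of $h$ has been used.

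Since $h\in L^p$, the set $A_n'=\{x:\|h(x,\cdot)\|_p^p>n\}$ also has measure $o(1/n)$. Let $x\notin A_n\cup A_n'$. Then $\nu(|h(x,\cdot)|>b_n)\le nb_n^{-p}\le1/n$, so \eqref{eq:small} applies to $h(x,\cdot)-b_n\bar h_n(x,\cdot)$. Using $\sigma_l\le n$, we get for large $n$
\[
|f_l(x)|\le b_n|\langle\bar h_n(x,\cdot),e_l\rangle|+Cn^{2/p-1}(\log n)^{l/2}\le2b_n/\sigma_l .
\]
Thus $n\,\nu(|f_l|>2a_n)\to0$. Reversing time gives the same for $\tilde f_l$, and (d) follows. \hfill$\Box$

\end{document}
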